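# Fokker–Planck Control on Metric Graphs in Short Time: Sharp Cost, Non-Uniqueness, and Computational Hardness

Claude

*Autonomous unpublished manuscript*

**Abstract.** In optimal control of the Fokker–Planck equation, the drift is commonly penalized by its squared $L^2$ norm. We determine what this cost selects on a network when the horizon $T$ is short. On a connected metric graph without absorbing vertices, the least energy that steers one positive, continuous, piecewise analytic density to another of equal mass is
$$4\mathcal S^*\log(1/T)+4\mathcal W^*+o(1).$$
Here $\mathcal S^*$ is the value of a Steiner problem and $\mathcal W^*$ is the value of an explicit scheduling problem. Asymptotically optimal drifts gather the mass into points that move at constant speed on each leg of their route.

We also identify the limit of the quadratic tracking problem, with or without absorbing leaves. For this, the initial density is continuous and nonnegative, the control weights scale like $1/\log(1/T)$, and the control bound is at least $T^{-2}$. As consequences, tracking problems on star graphs can have exponentially many global minimizers, and on graphs of maximum degree three the optimal value is NP-hard to approximate within some constant factor greater than one.

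**Keywords.** Optimal control, Fokker–Planck equation, metric graphs, Steiner problem, short-time asymptotics.

## 1. Introduction

A density that diffuses through a network of pipes, vessels or dendrites can be guided by acting on its drift. How much effort does a given redistribution require? Which parts of the network does the best strategy use, and in what order? Is that strategy unique, and can it be computed?

The answers depend on how effort is measured. A field $u$ imposed from outside must be paid for whether or not particles are present. This leads to the energy $\iint u^2$ rather than the kinetic energy $\iint\rho u^2$. The resulting problem is not convex, so its optimality system does not single out global minimizers. We describe these minimizers for short horizons. To leading order, the controller pays for the length of network that it uses, regardless of the mass carried.

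### 1.1. Literature review

Fokker–Planck tracking problems with an unweighted control cost were developed in [2]. Existence and optimality conditions in Euclidean domains are treated in [3, 10]. Kumari, Kenne, Djomegne and Mehra [13] considered star graphs with absorbing leaves. They proved well-posedness, existence of optimal controls and first-order conditions, and proposed a wavelet scheme for the optimality system. They observed that uniqueness might fail [13, Remark 4.2] and worked with local solutions. For other nonlinear tracking problems, non-uniqueness is established in [8, 19]. Controllability results are available for the Fokker–Planck equation on an interval [9] and for the bilinear heat equation on networks [6].

With the energy $\iint\rho u^2$, steering becomes the convex Schrödinger problem. Its short-time cost is of order $1/T$ and is governed by quadratic optimal transport [14, 16]. The next term is studied in [1], and the limit on metric graphs is obtained in [12].

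The closest work on the unweighted energy comes from statistical physics. Up to a constant, $\iint u^2$ is the fluctuation action of the Kipnis–Marchioro–Presutti model [4]. Meerson and Sasorov [15] found, by formal asymptotics, that large currents on the line are carried by solitary pulses at a logarithmic cost. Zarfaty and Meerson [20] computed the $\operatorname{sech}^2$ pulse and its action on a ring, assuming that the minimizer is a travelling wave. An inverse scattering solution for the heat transfer from a point source is given in [5], and pathologies in higher dimensions are studied in [11].

The pulse used in Section 4 is that of [15, 20]. Our lower bound is a calibration in the spirit of Modica and Mortola [17], and it assumes nothing about the shape of the control. Static phase-field approximations of Steiner problems appear, for example, in [7]. To our knowledge, the short-time cost between prescribed densities has not been determined before, even on an interval.

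### 1.2. Problem formulation

Let $\mathcal G=(V,E)$ be a finite metric graph with edges $(0,l_i)$, $i=1,\dots,N$, without loops or isolated vertices. Let $V_D$ be a possibly empty set of vertices of degree one, called *absorbing*. The coefficients $D$ and $\alpha$ are positive and constant on each edge. The state equation is
$$
\begin{cases}
\partial_t\rho+\partial_xj=0,\qquad j=-D\partial_x\rho-u\rho &\text{on each edge},\\
\rho\text{ is continuous and the net flow of }j\text{ is zero}&\text{at }V\setminus V_D,\\
\rho=0&\text{at }V_D,\\
\rho(\cdot,0)=\rho^0\ge0.
\end{cases}\tag{1.1}
$$
For $0<T<1$ put $\Lambda=\log(1/T)$. We first study the steering cost
$$
\mathcal E_T(\rho^0,\rho^1)=\inf\{\mathcal E(u):u\in L^\infty,\ \rho(T)=\rho^1\},\qquad 
\mathcal E(u)=\int_0^T\!\!\int_{\mathcal G}\alpha u^2\,dx\,dt. \tag{1.2}
$$
We then study the tracking problem
$$
\min_{|u|\le u^{\max}}\mathcal J_T(u),\qquad
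\mathcal J_T(u)=\frac12\int_0^T\!\!\int_{\mathcal G}|\rho-\rho^d|^2+\frac12\int_{\mathcal G}|\rho(T)-\rho^f|^2+\frac{\mathcal E(u)}{2\Lambda},\tag{1.3}
$$
where $\rho^d\in L^2(\mathcal G\times(0,1))$ and $\rho^f\in L^2(\mathcal G)$. On a star with absorbing leaves, (1.3) is the problem of [13] with control weights $\alpha_i/\Lambda$.

### 1.3. Contribution

- **Sharp cost.** Let $\mathcal G$ be connected and $V_D=\emptyset$. For positive, continuous, piecewise analytic densities of equal mass, we compute $\mathcal E_T$ up to $o(1)$ and describe all asymptotically optimal evolutions (Theorem 5.1). For instance, on $(0,1)$ with $\alpha=1$, if $F(x)=\int_0^x(\rho^0-\rho^1)$ has no interior zero, then
$$\mathcal E_T(\rho^0,\rho^1)=4D\int_0^1\log\frac{|F(x)|}{e^2DT\rho^1(x)}\,dx+o(1).$$
- **Limit of the tracking problem.** For any $V_D$, continuous $\rho^0\ge0$ and $u^{\max}\ge T^{-2}$, problem (1.3) converges to a problem that penalizes the length of network used (Theorem 6.1).
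- **Non-uniqueness.** The problem of [13] can have $N$ global minimizers on a star with $N\ge2$ edges, and $2^{N/32}$ of them when $32$ divides $N$ (Theorem 6.2).
- **Hardness.** For a suitable fixed horizon, weight and control bound, approximating the optimal value on graphs of maximum degree three within some factor $1+\gamma>1$ is NP-hard (Theorem 6.3).

Section 2 introduces fluxes and timetables. Section 3 contains the lower bounds and Section 4 constructs matching controls. Section 5 proves the expansion, Section 6 treats the tracking problem, and Section 7 concludes.

## 2. Preliminary results

**Notations.** We write $|A|$ for length and $\iint$ for integration over $\mathcal G\times(0,T)$. The quantities $u$, $j$ and all fluxes change sign when an edge is reversed, so we orient edges as convenient. Constants $C$ do not depend on $T$.

Let $\mathbb V$ consist of the continuous functions on $\mathcal G$ that are $H^1$ on each edge and vanish on $V_D$. A weak solution of (1.1) is a function $\rho\in L^2(0,T;\mathbb V)\cap H^1(0,T;\mathbb V^*)$ with $\rho(0)=\rho^0$ and
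$$\frac d{dt}\int_{\mathcal G}\rho\varphi=\int_{\mathcal G}j\varphi'\qquad\text{for all }\varphi\in\mathbb V.\tag{2.1}$$
For $u\in L^\infty$ and nonnegative $\rho^0\in L^2$, there is a unique weak solution, and (1.3) has a minimizer. These facts are proved for stars in [13, Sections 3 and 4], by arguments that do not use the shape of the graph. Testing with the negative part of $\rho$ gives $\rho\ge0$. We set
$$m=\int_{\mathcal G}\rho^0,\qquad Q(x,t)=\int_0^tj(x,t')\,dt'.$$

**Definition 2.1.** Let $\rho^0,\rho^1\in L^2(\mathcal G)$ be nonnegative. A *flux* from $\rho^0$ to $\rho^1$ is an edgewise $H^1$ function $F$ with $F'=\rho^0-\rho^1$, whose net flow into a vertex $v$ is zero for $v\notin V_D$ and nonnegative for $v\in V_D$. We denote the set of fluxes by $\mathcal F(\rho^0,\rho^1)$ and put
$$\mathcal S(F)=\int_{\{F\ne0\}}\alpha D\,dx.$$
The *legs* of $F$ are the components of $\{F\neq0\}$ in the open edges, oriented so that $F>0$ on them. The *load* $F_I(v)$ is the limit of $F$ at the end $v$ of the leg $I$.

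Suppose $V_D=\emptyset$ and $\rho^0-\rho^1$ is positive near one vertex, negative near some others, and zero elsewhere. A flux must then connect these neighbourhoods, and any tree connecting them carries one. Thus minimizing $\mathcal S$ is a Steiner tree problem.

We call a density *regular* if it is positive and continuous on $\mathcal G$, and each edge splits into finitely many closed intervals on which it is analytic. A flux between regular densities has finitely many legs, and $\mathcal S$ takes only finitely many values on $\mathcal F(\rho^0,\rho^1)$.

**Definition 2.2.** Let $F$ be a flux between regular densities. A *timetable* assigns times $0\le a_I<b_I\le1$ to each leg, in such a way that the *stock*
$$\sum_{I\text{ ends at }v,\ b_I\le s}F_I(v)\ -\sum_{I\text{ starts at }v,\ a_I\le s}F_I(v)\tag{2.2}$$
is nonnegative for all $v\in V$ and $s\in[0,1]$. Its cost is
$$\mathcal W(F,a,b)=\sum_I\int_I\alpha D\log\frac{|I|\,F(x)}{e^2D\rho^1(x)(b_I-a_I)}\,dx.$$
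The timetable is *strict* if all the times are distinct and lie in $(0,1)$.

Condition (2.2) says that mass cannot leave a vertex before it has arrived. Any timetable can be made strict by slightly increasing the $a_I$ and decreasing the $b_I$.

**Lemma 2.3.** *Let $F$ be a flux between regular densities.*

1. *There are $C,\nu>0$ such that $|\{x\in I:|F(x)+c|<\eta\}|\le C\eta^\nu$ for every leg $I$, every $\eta>0$ and all small $|c|$.*
2. *There is a flux $\hat F$ between the same densities that admits a timetable and satisfies $\{\hat F\ne0\}\subset\{F\ne0\}$.*

*Proof.* Near an end of $I$ with zero load, some derivative of $F$ of positive order stays away from zero. The standard sublevel set estimate applies there. On the rest of $I$, $|F+c|$ is bounded below. This proves (1).

Call an edge *full* if $F$ has no zero on its closure. If the full edges contain a directed cycle, subtract from $F$ along the cycle its minimum there. This gives a flux with fewer full edges and no larger support. After finitely many steps no directed cycle remains. We can then choose $t_v\in(0,1)$, $v\in V$, strictly increasing along full edges.

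Set $a_I=t_v$ if $I$ starts at $v$ with nonzero load, and $a_I=0$ otherwise. Set $b_I=t_v$ if $I$ ends at $v$ with nonzero load, and $b_I=1$ otherwise. The vertex conditions show that (2.2) is nonnegative. ∎

**Lemma 2.4.** *Let $\rho$ solve (1.1). Then $Q(\cdot,t)\in\mathcal F(\rho^0,\rho(t))$ and $\int_{\mathcal G}\rho(t)\le m$. For $\delta>0$, the functions*
$$r=\rho+\delta,\qquad w=j/r,\qquad y=D\,\partial_xr/r$$
*satisfy $|w+y|\le|u|$ and*
$$\iint\frac{w^2}D\le\iint\frac{u^2}D+\frac{2m}\delta.\tag{2.3}$$

*Proof.* Integrating (2.1) in time gives $\partial_xQ=\rho^0-\rho$ and the condition at $V\setminus V_D$.

Orient an edge $(0,l)$ towards an absorbing vertex and put $R=\int_0^t\rho\,dt'$. Then $R\ge0$, $R(l)=0$ and $Q\ge-DR'-\|u\|_\infty R$. Averaging over $(l-\varepsilon,l)$ and letting $\varepsilon\to0$ gives $Q(l,t)\ge0$. The mass bound follows.

Next, $w+y=-u\rho/r$. Testing (2.1) with $1/\delta-1/r\in\mathbb V$ gives
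$$\frac d{dt}\int_{\mathcal G}\Big(\frac\rho\delta-\log\frac r\delta\Big)=\int_{\mathcal G}\frac{wy}D\le\int_{\mathcal G}\frac{u^2-w^2}{2D}.$$
The integrand on the left lies between $0$ and $\rho/\delta$, which yields (2.3). ∎

## 3. Lower bounds for the control energy

From now on $\delta=T^{1/10}$ and $r^0=\rho^0+\delta$. For an interval $A$, let $A^\delta$ be obtained by removing a length $\delta$ at each end. All our lower bounds come from the next inequality.

**Lemma 3.1.** *Let $A$ be an interval in an edge, let $0\le t_1\le t_2\le T$, and let $k>0$. Let $g\in C^2(\mathbb R)$ satisfy $g\ge0$, $|g'|\le1$, $|g''|\le1/\delta$, and $g(Q(\cdot,t_1))=0$ on $A$. Then*
$$
\int_{A^\delta}\log_+\frac{k\,g(Q(x,t_2))^2}{e\,r(x,t_2)}\,dx\le\int_{t_1}^{t_2}\!\!\int_A\Big(\frac{u^2}{4D}+Dk\,r\,g'(Q)^2+\mathcal R\Big),\tag{3.1}
$$
*where $\mathcal R=|w|\,(\delta^{-1}+3k^{1/4}\delta^{-3/4}r^0)$. If $k\le K/T$, then*
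$$\iint\mathcal R\le C\,T^{1/8}\|1+\rho^0\|_{L^2}\big(\|u\|_{L^2}+\sqrt m\big),\tag{3.2}$$
*with $C$ depending only on $K$, $\min D$ and $\max D$.*

*Proof.* We proceed in three steps.

**Step 1. The calibration.** Regard $Q$ and $r\ge\delta$ as independent variables, and define
$$z=\frac{k\,g(Q)^2}r,\qquad\Psi=\int_0^1\log(1+\lambda z)\,d\lambda,\qquad\theta=\frac z{1+z},\qquad p=1-\frac{\log(1+z)}z.$$
Then $\Psi\ge\log_+(z/e)$, and $\Psi=0$ when $z=0$. Differentiation gives
$$r\Psi_r=-p,\qquad r^2\Psi_{rr}=\theta,\qquad P:=\Psi-r\Psi_r=\log(1+z),$$
$$(rP_Q)^2=4kr\,g'^2\,\theta(1-\theta).\tag{3.3}$$
The function $p(z)$ increases from $0$ to $1$, and $zp'(z)=\theta-p\le z^{1/4}$. Since $g\ge0$ and $g''\le1/\delta$, we have $g'^2\le2g/\delta$. Hence, where $g>0$,
$$|r\Psi_{rQ}|=2zp'(z)\frac{|g'|}g\le3k^{1/4}\delta^{-3/4}.\tag{3.4}$$
Where $g=0$, the left side vanishes.

**Step 2. Differentiation along the solution.** Let $0\le\phi\le1$ be a Lipschitz function that vanishes outside $A$, equals $1$ on $A^\delta$, and has $|\phi'|\le1/\delta$. The relations $\partial_tQ=j$, $\partial_tr=-\partial_xj$ and $\partial_xQ=r^0-r$ give
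$$
\frac d{dt}\int_A\phi\Psi=\int_A\phi\Big(w\,rP_Q+\frac{\theta wy}D\Big)+\int_Aw\big(\phi\,r^0\,r\Psi_{rQ}-\phi'p\big).\tag{3.5}
$$
To justify this, first take $\phi$ with compact support in the open edge and mollify $Q,r,j,r^0$ in $x$. This preserves the three linear relations. The function $Q$ is bounded, the first and second derivatives of $\Psi$ are bounded for bounded $Q$ and $r\geq\delta$, and $j,\partial_xr\in L^2$. We can therefore pass to the limit in the time-integrated identity, and then approximate $\phi$.

**Step 3. The pointwise estimate.** We have
$$(w+y)^2-4\theta wy=\big(y+(1-2\theta)w\big)^2+4\theta(1-\theta)w^2.$$
Together with $|w+y|\le|u|$, this gives
$$\frac{\theta wy}D\le\frac{u^2}{4D}-\frac{\theta(1-\theta)w^2}D.$$
By (3.3) and Young's inequality,
$$w\,rP_Q\le\frac{\theta(1-\theta)w^2}D+Dk\,r\,g'^2.$$
Add these inequalities, use (3.4), and integrate (3.5) in time. This proves (3.1).

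Finally, if $k\le K/T$, then $\mathcal R\le CT^{-13/40}|w|(1+\rho^0)$. By (2.3), $\|w\|_{L^2}\le CT^{-1/20}(\|u\|_{L^2}+\sqrt m)$. The Cauchy–Schwarz inequality gives (3.2). ∎

For the rest of this section, fix $\rho^0$, a sequence $T\to0$, and controls $u_T$ with $\mathcal E(u_T)\le C\Lambda$. The right side of (3.2) then tends to zero. Put
$$\mu_T=\frac1{4D\Lambda}\Big(\int_0^Tu_T^2\,dt\Big)dx,\qquad F_T=Q_T(\cdot,T).\tag{3.6}$$
After extraction, $\mu_T$ converges weakly on each closed edge to a measure $\mu$, and
$$\mathcal E(u_T)/\Lambda\to4\int\alpha D\,d\mu.$$

**Lemma 3.2.** *Let $A$ be a compact interval in an edge, and let $t_0\le\dots\le t_n$ be times depending on $T$. Suppose that the distance between $Q_T(A,t_{i-1})$ and $Q_T(A,t_i)$ is at least $c>0$ for all $i$ and all small $T$. Then $\mu(A)\ge n|A|$.*

*Proof.* Fix a smooth $f$ with $0\le f'\le1$ that vanishes near $0$ and equals a positive constant on $[c,\infty)$. Apply (3.1) on $[t_{i-1},t_i]$ with $k=1/T$ and
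$$g=f\big(\operatorname{dist}(\cdot,Q_T(A,t_{i-1}))\big).$$
Since $\log r\le r$ and the mass is bounded, the left side is at least $|A|\Lambda-C$. The term $Dkr\,g'^2$ has a bounded integral. Sum over $i$ and divide by $\Lambda$. ∎

**Proposition 3.3.** *Suppose also that $\rho_T(T)\rightharpoonup\rho^1$ in $L^2$. Along a subsequence, there is $F\in\mathcal F(\rho^0,\rho^1)$ such that on each edge one of the following holds:*

- *$F_T\to F$ uniformly;*
- *$\min|F_T|\to\infty$ and $\mu\ge dx$.*

*In both cases $\mu\ge\mathbf 1_{\{F\ne0\}}dx$.*

*Proof.* The derivatives $F_T'$ converge weakly in $L^2$. After extraction, on each edge $F_T$ therefore either converges uniformly or diverges uniformly. Edges that meet $V_D$ are of the first kind, because the absorbed mass lies in $[0,m]$.

Write $F_T=K_T+c_T$, where $K_T\to K$ uniformly, and $c_T$ is constant on each edge and zero on the convergent edges. The net flows of $c_T$ at $V\setminus V_D$ converge to those of $-K$. A linear map between finite-dimensional spaces has closed range. Hence some edgewise constant $c$, zero on the convergent edges, has these limiting net flows. Then $F=K+c$ is a flux.

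The bounds on $\mu$ follow from Lemma 3.2 with $t_0=0$ and $t_1=T$. ∎

## 4. Construction of controls

We send one narrow pulse along each leg. It collects $\rho^0$ at its front and leaves $\rho^1$ behind. Mass that must wait at a vertex is held in a small reservoir.

**Proposition 4.1.** *Let $F$ be a flux between regular densities $\rho^0,\rho^1$. Let $(a,b)$ be a strict timetable and let $L\ge0$. For small $T$ there are a control $u$ with $|u|\le CT^{-5/4}$ and a positive Lipschitz function $\hat\rho$ on $\mathcal G\times[0,T]$ that satisfy (2.1), with $\hat\rho(0)=\rho^0$ and $\hat\rho(T)=\rho^1$. They have the following properties.*

1. *If $L=0$, then $\mathcal E(u)\le4\mathcal S(F)\Lambda+4\mathcal W(F,a,b)+o(1)$.*
2. *If $L>0$, then $\mathcal E(u)\le4\mathcal S(F)\Lambda+O(1)$ and $\limsup\iint\hat\rho^2\le\frac1{2L}\int_{\mathcal G}F^2/D$.*
3. *Orient an edge towards an absorbing vertex. Then $\int_0^T(u\hat\rho)_+\,dt\le F_-+o(1)$, locally uniformly on a punctured neighbourhood of that vertex.*

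No boundary condition is imposed on $\hat\rho$ at $V_D$. If $V_D=\emptyset$, then $\hat\rho$ is the solution of (1.1).

*Proof.* Insert vertices at the ends of the legs. Each edge is then a leg or has $F\equiv0$. We construct a cumulative flux $\hat Q$ and set
$$\hat\rho=\rho^0-\partial_x\hat Q,\qquad u=-\frac{\partial_t\hat Q+D\partial_x\hat\rho}{\hat\rho}.\tag{4.1}$$

**Step 1. The pulses.** Let $\chi_0(\sigma)=(1+e^{-\sigma})^{-1}$. Take $\chi=\chi_0$ if $L=0$. Otherwise let $\chi(\sigma)$ be the average of $\chi_0$ over $[\sigma-L,\sigma+L]$. From $\chi_0'=\chi_0(1-\chi_0)$ and $\chi_0'-\chi_0''=2\chi_0\chi_0'$ we obtain
$$0\le\chi'-\chi''\le2\min\{1,e^{\sigma+L}\}\chi',\qquad\chi'\le\chi(1-\chi),\qquad\chi'\le e^{L-|\sigma|}.\tag{4.2}$$
In particular $|\chi''|\le\chi'$. Choose a smooth nondecreasing $\chi_T$ that equals $0$ for $\sigma\le-6\Lambda$, equals $1$ for $\sigma\ge6\Lambda$, and satisfies $\|\chi_T-\chi\|_{C^2}\le T^5$.

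On a leg $I=(0,|I|)$ define
$$c=\frac{|I|}{T(b_I-a_I)},\qquad\xi(x)=\int_0^x\min\Big\{1,\frac{\operatorname{dist}(x',V\setminus V_D)}T\Big\}dx',$$
$$\sigma=\frac cD\big(c(t-Ta_I)-\xi(x)\big),\qquad\Theta=\chi_T(\sigma),\qquad\tilde Q=F\Theta.$$
For small $T$, $\Theta=0$ at $t=0$ and $\Theta=1$ at $t=T$. The density $\tilde\rho=\rho^0-\partial_x\tilde Q$ and the current $\tilde j=\partial_t\tilde Q$ are
$$\tilde\rho=B+\xi'\beta,\qquad\tilde j=c\beta,$$
where
$$B=(1-\Theta)\rho^0+\Theta\rho^1,\qquad\beta=\frac cDF\chi_T'(\sigma).$$
On the other edges put $\tilde Q=0$ and $\tilde\rho=B=\rho^0$. Let $\tilde u=-(\tilde j+D\partial_x\tilde\rho)/\tilde\rho$. Off the legs, $\tilde u$ is bounded and has energy $O(T)$.

**Step 2. The energy of a pulse.** Consider the part of a leg where $\xi'=1$. Replacing $\chi_T$ by $\chi$ changes $\tilde\rho$, $\partial_x\tilde\rho$ and $\tilde j$ by $O(T^3)$, so in this step we use $\chi$. We find
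$$\tilde j+D\partial_x\tilde\rho=\frac{c^2}DF(\chi'-\chi'')+2cF'\chi'+O(1).\tag{4.3}$$
Thus $-\tilde u=U+Z+O(1)$, where
$$U=c\,\frac{\chi'-\chi''}{\chi'}\,\frac\beta{B+\beta}\in[0,2c],\qquad Z=\frac{2cF'\chi'}{B+\beta}.$$
At fixed $x$ we have $dt=Dc^{-2}d\sigma$. By (4.2),
$$\int_0^TU^2dt\le4D\int_{\mathbb R}\min\{1,e^{\sigma+L}\}^2\min\{1,Ce^{L-\sigma}/T\}^2d\sigma\le4D\Lambda+C.\tag{4.4}$$
Moreover,
$$\int_0^T(2U|Z|+Z^2)\,dt\le C\int_{\mathbb R}\frac{\chi'}{B+\beta}\,d\sigma.$$
This is bounded, and it tends to zero for each $x\in I$, because $\beta\to\infty$ at fixed $(x,\sigma)$. The $O(1)$ term changes the energy by $O(\sqrt{T\Lambda})$. Hence $\tilde u$ and $U$ have the same energy up to $o(1)$, and $\int_0^T\tilde u^2dt\le C\Lambda$ wherever $\xi'=1$.

For $L=0$ we can be more precise. Put $\varepsilon=D\rho^1/(cF)$. Since $B\ge\chi\rho^1$,
$$U\le\frac{2c\chi(1-\chi)}{\varepsilon+1-\chi}.$$
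Using $\chi$ as the variable of integration gives
$$\int_0^TU^2dt\le4D\int_0^1\frac{\chi(1-\chi)}{(\varepsilon+1-\chi)^2}\,d\chi=4D\Big[(1+2\varepsilon)\log\Big(1+\frac1\varepsilon\Big)-2\Big].\tag{4.5}$$
The bracket exceeds $\log(1/\varepsilon)-2$ by a nonnegative quantity that tends to zero with $\varepsilon$ and is at most $2+\log(1+\varepsilon)$. By Lemma 2.3(1), $\log F\in L^1(I)$, so the integral of this quantity over $I$ tends to zero. Finally,
$$\log\frac1\varepsilon-2=\Lambda+\log\frac{|I|F}{e^2D\rho^1(b_I-a_I)}.\tag{4.6}$$

**Step 3. Corrections at the vertices.** Let $v\notin V_D$, and let $M(t)$ be the net flow of $\tilde Q$ into $v$. It vanishes at $t=0$ and at $t=T$.

Each leg at $v$ has a *window* $\{t:|\sigma(v,t)|\le7\Lambda\}$, of length $O(T^2\Lambda)$. Since the timetable is strict, these windows are disjoint for small $T$. Between windows, $M$ equals a value of the stock (2.2). In the window of $I$, it equals such a value plus $F_I(v)\Theta$ if $I$ arrives, or plus $F_I(v)(1-\Theta)$ if $I$ departs. Therefore $M\ge0$, and $M\ge F_I(v)\Theta(1-\Theta)$ with $\Theta$ evaluated at $v$.

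Within distance $T$ of $v$, the variable $\sigma$ changes by $O(1)$. So (4.2) gives, in that region,
$$F_I(v)\big(\chi_T'+|\chi_T''|\big)(\sigma)\le C(M+T^5),\qquad|M'|\le CT^{-2}(M+T^5).\tag{4.7}$$

Now orient all edges at $v$ outwards, with coordinate $x$, and put $h=T^{3/4}$. Let $B_i(t)$ be the value of $B$ at $v$ on edge $i$, and put $e_i=\max_kB_k-B_i\ge0$. By continuity of the data, $e_i$ vanishes at $t=0$ and $t=T$.

Choose a smooth $\Gamma$ on $[0,\infty)$, supported in $[0,1]$, with $\Gamma(0)=0$ and $\Gamma'(0)=-1$. We take $\sup\Gamma'$ so small that $e_i\Gamma'\le\frac12\min_{\mathcal G}\min\{\rho^0,\rho^1\}$. On edge $i$ define
$$\hat Q=\tilde Q+\frac{M(t)}{\deg v}\Big(1-\frac xh\Big)_+^9+h\,e_i(t)\,\Gamma\Big(\frac xh\Big).$$
We make these corrections at every $v\notin V_D$.

The first correction makes the net flow of $\hat Q$ at $v$ zero. Since $\xi'=0$ at $v$, the second makes $\hat\rho$ continuous there. Both vanish at $t=0$ and $t=T$. Also,
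$$\hat\rho\ge\frac12\tilde\rho+\frac{9M}{h\deg v}\Big(1-\frac xh\Big)_+^8.\tag{4.8}$$
Thus (4.1) gives a positive Lipschitz solution of (2.1) with the required endpoints.

**Step 4. The corrections cost $o(1)$.** For $x<h$ we estimate each contribution to $u$ in (4.1), using (4.8).

- For $T<x<h$, the pulse contributes at most $2|\tilde u|$. Its energy is $O(h\Lambda)$.
- For $x<T$, (4.7) gives $|\tilde j|+|\partial_x\tilde\rho|\le C(T^{-1}+MT^{-2})$, while $\hat\rho\ge C^{-1}(1+M/h)$. The contribution is $O(hT^{-2})$ in the windows and $O(1)$ outside them.
- The time derivatives of the corrections contribute $O(hT^{-2})$ in the windows, by (4.7) and $|e_i'|\le CT^{-2}$. They vanish outside the windows.
- The space derivatives of the added densities contribute $O(h^{-9/8})$. For the reservoir, this follows from $Y\lambda^7\le Y^{1/8}(1+Y\lambda^8)$ with $Y=M/h$ and $\lambda=1-x/h$.

Hence $|u|\le CT^{-5/4}$, and the energy near $v$ is
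$$O\big(h\Lambda+h^3T^{-2}\Lambda+Th^{-5/4}\big)=o(1).$$

Statement (1) now follows from (4.5) and (4.6), and the energy bound in (2) follows from (4.4). For the second bound in (2), take $\beta=0$ off the legs. Then $\iint(\hat\rho-\xi'\beta)^2=O(T/h)$, and $\chi'\le1/(2L)$ gives
$$\int_0^T\beta^2dt\le\frac{F^2}{2LD}+o(1).$$

For (3), consider (4.3), which equals $-u\hat\rho$ away from the vertices. Its first term points along the leg and has time integral at most $|F|$. The absolute values of the other terms have time integral $O(T)$. Off the legs, $u\hat\rho$ is bounded away from the vertices. ∎

## 5. Short-time expansion of the minimal energy

**Theorem 5.1.** *Let $\mathcal G$ be connected, let $V_D=\emptyset$, and let $\rho^0,\rho^1$ be regular densities of equal mass. Put*
$$\mathcal S^*=\min_{\mathcal F(\rho^0,\rho^1)}\mathcal S,\qquad\mathcal W^*=\inf\{\mathcal W(F,a,b):\mathcal S(F)=\mathcal S^*,\ (a,b)\text{ a timetable for }F\}.$$
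*Then $\mathcal W^*$ is attained, and*
$$\mathcal E_T(\rho^0,\rho^1)=4\mathcal S^*\log\frac1T+4\mathcal W^*+o(1)\qquad\text{as }T\to0.\tag{5.1}$$
*Moreover, suppose that $u_T$ steers $\rho^0$ to $\rho^1$ with $\mathcal E(u_T)=\mathcal E_T+o(1)$. Then every sequence $T\to0$ has a subsequence along which*
$$Q_T(x,Ts)\to F(x)\mathbf 1_{\{s>\tau(x)\}}\qquad\text{in }L^1(\mathcal G\times(0,1)).\tag{5.2}$$
*Here $(F,a,b)$ attains $\mathcal W^*$, and $\tau$ increases affinely from $a_I$ to $b_I$ along each leg $I$.*

Since $\rho=\rho^0-\partial_xQ$, the limit (5.2) describes a point of mass $F(x)$ that crosses each leg at constant speed, with density $\rho^0$ ahead of it and $\rho^1$ behind.

*Proof.* Fluxes exist because $\mathcal G$ is connected and the masses agree. Lemma 2.3(2) and Proposition 4.1(1) give
$$\limsup_{T\to0}\,(\mathcal E_T-4\mathcal S^*\Lambda)\le4\mathcal W^*<\infty.\tag{5.3}$$

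For the converse, take a sequence of steering controls with $\mathcal E(u_T)\le4\mathcal S^*\Lambda+C$. Let $F$ and $\mu$ be given by Proposition 3.3. Then
$$\mathcal S^*\le\mathcal S(F)\le\int\alpha D\,d\mu\le\mathcal S^*,$$
so
$$\mathcal S(F)=\mathcal S^*,\qquad\mu=\mathbf 1_{\{F\ne0\}}dx.\tag{5.4}$$
For an interval $A$ in a leg, define the excess energy
$$\Delta_T(A)=\frac1{4D}\int_0^T\!\!\int_Au_T^2-|A|\Lambda.$$
It is additive in $A$, and
$$\sum_I4\alpha D\,\Delta_T(I)\le\mathcal E(u_T)-4\mathcal S^*\Lambda\le C.\tag{5.5}$$

**Step 1. The excess is bounded below.** Apply (3.1) on $[0,T]$ with $g(Q)=\sqrt{Q^2+\delta^2}-\delta$ and $k=\eta/T$, where $\eta>0$ is fixed.

On a convergent edge, $F_T-F$ is a constant tending to zero. By Lemma 2.3(1), the functions $\log|F_T|$ are uniformly integrable on $A$, and $A\cap\{|F_T|<\sqrt\delta\}$ has length $o(1/\Lambda)$. Off this set, $g(F_T)\ge(1-\sqrt\delta)|F_T|$. Therefore
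$$\liminf\Delta_T(A)\ge\int_A\log\frac{\eta F^2}{e\rho^1}\,dx-Dm\eta.\tag{5.6}$$

On a divergent edge, Proposition 3.3 and (5.4) force $F\neq0$ almost everywhere. The same choice of $g$ and $k$ gives $\Delta_T(I)\to\infty$ on its legs. This contradicts (5.5) and (5.6). Hence $F_T\to F$ uniformly on all edges.

**Step 2. Each leg is crossed once.** Put $q_T(x,s)=Q_T(x,Ts)$. On each edge, $q_T(\cdot,s)$ is a fixed Lipschitz function minus a nondecreasing function of oscillation at most $m$.

The functions $q_T$ are uniformly bounded. Otherwise, along a subsequence, $|q_T(\cdot,s_T)|\to\infty$ on some edge for suitable $s_T$. Lemma 3.2 with the times $0,Ts_T,T$ would give $\mu\ge2\,dx$ there, contrary to (5.4).

Fix $s<s'$. By Helly's theorem we may take pointwise limits $q$ of $q_T(\cdot,s)$ and $\bar q$ of $q_T(\cdot,s')$ along a common subsequence. Let $x$ be an interior continuity point of both. By the monotonicity above, the approximating functions have small oscillation on a small interval around $x$, for small $T$. Lemma 3.2 and (5.4) then show that the list
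$$0,\quad q(x),\quad\bar q(x),\quad F(x)$$
changes value at most once.

Thus $q\in\{0,F\}$ almost everywhere, and $\bar q=F$ almost everywhere on $\{q=F\}$. The function $q$ has bounded variation and no upward jump. So on each leg $q=F\mathbf 1_{\{x<X\}}$ almost everywhere for some $X$, and the corresponding point for $\bar q$ is at least $X$.

Extract a subsequence that converges for all rational $s\in[0,1]$. On each leg this defines a nondecreasing function $X(s)$. For all but countably many other $s$, the limit is determined by the rational times on either side. Dominated convergence gives (5.2) with the nondecreasing function
$$\tau(x)=\inf\{s\in\mathbb Q\cap[0,1]:X(s)>x\}.$$
After a further extraction, the convergence holds almost everywhere. Let $a_I\le b_I$ be the limits of $\tau$ at the two ends of $I$.

The net cumulative flow into a small ball around a vertex is at least minus the initial mass of that ball. Pass to the limit $T\to0$ for almost every radius and almost every $s$, and then shrink the ball. This shows that (2.2) is nonnegative for almost every $s$. Right continuity extends this to all $s<1$, and the vertex condition on $F$ covers $s=1$.

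**Step 3. The sharp bound on a leg.** Let $A=(x_1,x_2)$ be compactly contained in a leg, with $q_T(x_i,\cdot)$ converging almost everywhere for $i=1,2$. Fix $\kappa>0$. Choose a smooth $g$ with $g(0)=0$, $0\le g'\le1$, and $g'$ compactly supported in $(0,\min_{\bar A}F)$. Its maximum $g_\infty$ can be made arbitrarily close to $\min_{\bar A}F$. Apply (3.1) on $[0,T]$ with
$$k=\frac\kappa{DTg_\infty}.$$

Since $r\,g'(Q)^2\le r\,g'(Q)=r^0g'(Q)-\partial_x[g(Q)]$, we have
$$Dk\int_0^T\!\!\int_Ar\,g'(Q_T)^2\le\frac\kappa{g_\infty}\int_0^1\Big[\int_Ar^0g'(q_T)\,dx+g(q_T(x_1,s))-g(q_T(x_2,s))\Big]ds.$$
By Step 2, the right side tends to $\kappa(\tau(x_2)-\tau(x_1))$. Also $g(F_T)=g_\infty$ on $A$ for small $T$. Letting $g_\infty\to\min_{\bar A}F$, we obtain
$$\liminf\Delta_T(A)\ge\int_A\log\frac{\kappa\min_{\bar A}F}{eD\rho^1}\,dx-\kappa\big(\tau(x_2)-\tau(x_1)\big).$$

Let $I'$ be any open subinterval of a leg. Use (5.6) on two short end pieces of $I'$, and the last inequality on a partition of the rest. First refine the partition, then shrink the end pieces, and finally let $\eta\to0$. This gives
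$$\liminf\Delta_T(I')\ge\int_{I'}\log\frac{\kappa F}{eD\rho^1}\,dx-\kappa\operatorname{osc}_{I'}\tau.$$
The left side is finite by (5.5) and (5.6). Letting $\kappa\to\infty$ therefore shows that $\operatorname{osc}_{I'}\tau>0$. In particular $a_I<b_I$, so $(a,b)$ is a timetable. The choice $\kappa=|I'|/\operatorname{osc}_{I'}\tau$ yields
$$\liminf\Delta_T(I')\ge\int_{I'}\log\frac{|I'|F}{e^2D\rho^1\operatorname{osc}_{I'}\tau}\,dx.\tag{5.7}$$

**Step 4. Conclusion.** Take $I'=I$ in (5.7) and use (5.5). We get
$$\liminf\big(\mathcal E(u_T)-4\mathcal S^*\Lambda\big)\ge4\mathcal W(F,a,b)\ge4\mathcal W^*.$$
Together with (5.3), this proves (5.1). It also shows that $(F,a,b)$ attains $\mathcal W^*$ when the controls are asymptotically optimal.

In that case, split a leg $I$ at a point $x_0$ into $I_1$ and $I_2$. Put $s_1=\tau(x_0)-a_I$ and $s_2=b_I-\tau(x_0)$, so that $s_i\ge\operatorname{osc}_{I_i}\tau>0$. The log-sum inequality gives
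$$|I_1|\log\frac{|I_1|}{s_1}+|I_2|\log\frac{|I_2|}{s_2}\ge|I|\log\frac{|I|}{b_I-a_I},$$
with equality only if $s_1/|I_1|=s_2/|I_2|$. If the inequality were strict, (5.7) on $I_1$ and $I_2$ would contradict (5.1). Hence $\tau$ is affine. ∎

**Example 5.2.** Consider a star with reflecting leaves. Suppose that each edge is one leg with nonzero load at the centre, that edges $1,\dots,N-1$ point inwards, and that edge $N$ points outwards. By (2.2), the outgoing pulse must wait for all the incoming ones. Minimizing $\mathcal W$ shows that the incoming pulses start at time $0$ and merge at the centre at time
$$T\,\frac{\sum_{i<N}\alpha_iD_il_i}{\sum_{i\le N}\alpha_iD_il_i}.$$
This time does not depend on the masses carried.

## 6. The optimal control problem

### 6.1. The short-time limit

For nonnegative $\rho^1\in L^2(\mathcal G)$ and $F\in\mathcal F(\rho^0,\rho^1)$, define
$$\mathcal J_0(\rho^1,F)=\frac12\int_{\mathcal G}|\rho^1-\rho^f|^2+2\mathcal S(F).$$

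**Theorem 6.1.** *Let $V_D$ be arbitrary, let $\rho^0\ge0$ be continuous on $\mathcal G$, and let $u^{\max}=u^{\max}(T)\ge T^{-2}$. Then $\mathcal J_0$ has a minimizer, and $\min\mathcal J_T\to\min\mathcal J_0$ as $T\to0$.*

*If $u_T$ are optimal controls, every sequence $T\to0$ has a subsequence along which*
$$\rho_T(T)\to\rho^1\ \text{ in }L^2,\qquad\mu_T\rightharpoonup\mathbf 1_{\{F\ne0\}}dx\ \text{ on each closed edge},$$
*where $(\rho^1,F)$ minimizes $\mathcal J_0$ and $\mu_T$ is defined in (3.6).*

*Proof.* We proceed in three steps. In the first two, fix an admissible pair $(\rho^1,F)$.

**Step 1. Regular approximations.** We may assume that $F$ has finitely many legs. Indeed, keep a large finite set of legs, including all those with a nonzero load. On the others, replace $F$ by $0$ and $\rho^1$ by $\rho^0$. This changes $\mathcal J_0$ arbitrarily little.

Let $\varphi_k$ be the hat functions of a mesh of small size $\eta$ on $\mathcal G$ whose nodes include $V$. Put
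$$\Pi f=\sum_kc_k(f)\varphi_k,\qquad c_k(f)=\frac{\int f\varphi_k}{\int\varphi_k}.$$
The operator $\Pi$ preserves sign and mass. As $\eta\to0$, $\Pi f\to f$ in $L^2$, and uniformly if $f$ is continuous. Set
$$\varepsilon=\eta+\|\Pi\rho^0-\rho^0\|_\infty,\qquad\hat\rho^i=\Pi\rho^i+\varepsilon\quad(i=0,1).$$
These densities are regular, and $\hat\rho^0\ge\rho^0$.

For $f=\rho^0-\rho^1$ we have $\Pi f-f=\sum_k(c_k(f)-f)\varphi_k$. Each term has mean zero. It is therefore the derivative of a function supported in $\operatorname{supp}\varphi_k$ with zero net flow at every vertex. The term vanishes unless $\operatorname{supp}\varphi_k$ meets a leg.

Adding these primitives to $F$ gives $\hat F\in\mathcal F(\hat\rho^0,\hat\rho^1)$ with $\mathcal S(\hat F)\le\mathcal S(F)+C\eta$. By Lemma 2.3(2), we may assume that $\hat F$ has a strict timetable.

**Step 2. Comparison with the true state.** Let $u,\hat\rho$ be given by Proposition 4.1 for $\hat F$, with $L>0$. The control is admissible for small $T$. Let $\rho$ solve (1.1) with this control and initial datum $\rho^0$. Test the equation for $\rho-\hat\rho$ with $(\rho-\hat\rho)_+\in\mathbb V$ and use Gronwall's inequality. This gives $\rho\le\hat\rho$, so $\omega=\hat\rho-\rho$ satisfies $0\le\omega\le\hat\rho$.

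Let $\zeta\in\mathbb V$ equal $1$ outside small neighbourhoods of $V_D$. Inside them, let it decrease smoothly to $0$ before reaching $V_D$. With these neighbourhoods oriented towards $V_D$,
$$\frac d{dt}\int\zeta\omega=\int\big(D\zeta''+u|\zeta'|\big)\omega\le\int\big(D|\zeta''|\hat\rho+|\zeta'|(u\hat\rho)_+\big).$$
By Proposition 4.1(2) and (3),
$$\limsup_{T\to0}\int\zeta\omega(T)\le\varepsilon|\mathcal G|+\int|\zeta'|\hat F_-.$$
Now shrink the neighbourhoods. Since $\hat F\ge0$ at $V_D$ and $\omega(T)\le\hat\rho^1$, we obtain
$$\limsup_{T\to0}\|\omega(T)\|_{L^1}\le\varepsilon|\mathcal G|.$$
The functions $(\hat\rho^1)^2$ are uniformly integrable as $\eta\to0$. Hence $\limsup_{T\to0}\|\omega(T)\|_{L^2}$ tends to zero with $\eta$, uniformly in $L$.

Also $\iint|\rho^d|^2\to0$ and $\iint\rho^2\le\iint\hat\rho^2$. Let $T\to0$, then $L\to\infty$, then $\eta\to0$. Proposition 4.1(2) gives
$$\limsup_{T\to0}\min\mathcal J_T\le\inf\mathcal J_0.\tag{6.1}$$

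**Step 3. The lower bound.** By (6.1), optimal controls satisfy $\mathcal E(u_T)\le C\Lambda$, and their final states are bounded in $L^2$. Along a subsequence $\rho_T(T)\rightharpoonup\rho^1$. With $F$ from Proposition 3.3,
$$\liminf\mathcal J_T(u_T)\ge\frac12\|\rho^1-\rho^f\|_{L^2}^2+2\int\alpha D\,d\mu\ge\mathcal J_0(\rho^1,F).$$
By (6.1), equality holds throughout. Thus $(\rho^1,F)$ is a minimizer and $\mu=\mathbf 1_{\{F\ne0\}}dx$. The norms $\|\rho_T(T)-\rho^f\|_{L^2}$ converge to $\|\rho^1-\rho^f\|_{L^2}$, which gives strong convergence. ∎

### 6.2. Non-uniqueness on star graphs

**Theorem 6.2.** *Let $\mathcal G$ be a star with $N$ unit edges and absorbing leaves. Take $D=1$, $\rho^d=0$ and $u^{\max}\ge T^{-2}$. In each case below there are data $\alpha,\rho^0,\rho^f$, identical on all edges, for which the conclusion holds for all small $T$.*

1. *If $N\ge2$, every optimal control spends more than half of its energy on a single edge. In particular, there are at least $N$ optimal controls, and none is symmetric.*
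2. *If $N=32n$, there are at least $2^n$ optimal controls.*

*Proof.* Orient the edges outwards. Permuting the edges maps optimal controls to optimal controls.

(1) Take $\alpha=1/(6N)$ and $\rho^f=0$. Let $\rho^0$ be continuous, symmetric, of mass $1$, and supported within distance $1/(4N)$ of the centre. Sending all the mass out through one leaf gives $\mathcal J_0<5\alpha/2$. Every minimizer therefore satisfies
$$|\{F\ne0\}|<\frac54,\qquad\Big(\int\rho^1\Big)^2\le N\|\rho^1\|_{L^2}^2<5\alpha N<1.$$
So some leaf absorbs positive mass. On its edge, $F'=-\rho^1\le0$ beyond the support of $\rho^0$. Hence $F>0$ there, on a length of at least $7/8$. This is more than half of $5/4$, and Theorem 6.1 gives the claim.

(2) Take $\alpha=1/64$ and $\rho^f=\mathbf 1_{(1/2,1)}$ on each edge. Let $\rho^0$ be continuous, symmetric, of mass $n/4$, and supported within distance $1/32$ of the centre. With $y_i=\int_{1/2}^1\rho_i^1$,
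$$\mathcal J_0-\frac N4+\frac n4=\frac12\|\rho^1\|_{L^2}^2+\Big(\frac n4-\sum_iy_i\Big)+\frac{|\{F\ne0\}|}{32}.$$
The three terms on the right are nonnegative, and the first is at least $\sum y_i^2$. Spreading the mass uniformly over the outer halves of $n$ edges makes their sum at most $n/16+2n/32=n/8$. Every minimizer therefore satisfies
$$\sum y_i^2\le\frac n8,\qquad\sum y_i\ge\frac n8,\qquad|\{F\ne0\}|\le4n.$$
By the Cauchy–Schwarz inequality, at least $n/8$ edges have $y_i>0$. On each of them $F>0$ on $(1/32,1/2)$.

By Theorem 6.1, for small $T$ and any optimal control, the number $k$ of edges of $\mu_T$-measure greater than $1/3$ satisfies $n/8\le k\le12n$. Permuting the edges produces at least
$$\binom Nk\ge\Big(\frac Nk\Big)^k\ge2^n$$
distinct optimal controls. The last inequality holds at both ends of $[n/8,12n]$, and $k\log(N/k)$ is concave. ∎

### 6.3. Computational hardness

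An instance of *three-dimensional matching* consists of disjoint sets $X,Y,Z$ of size $n$ and a set of triples in $X\times Y\times Z$. A *matching* is a family of pairwise disjoint triples. We use the following theorem of Petrank [18].

> There is $\gamma_0>0$ such that, among instances in which every element lies in at most three triples, it is NP-hard to distinguish those with a matching of size $n$ from those in which every matching has size at most $(1-\gamma_0)n$.

We may assume that every element lies in some triple.

**Theorem 6.3.** *There are constants $T\in(0,1)$ and $\alpha,u^{\max},\gamma>0$, and a finite set $\mathcal P$ of positive piecewise affine functions on $[0,1]$, such that approximating the optimal value of (1.3) within a factor $1+\gamma$ is NP-hard on the following instances. The graph has maximum degree three and unit edges, with $D=1$, $V_D=\emptyset$ and $\rho^d=0$. The data $\rho^0,\rho^f$ are continuous, and their restrictions to the edges belong to $\mathcal P$.*

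*Proof.* Let $\mathcal G$ have one vertex for each element and one for each triple. Join each element to the triples that contain it, and orient these edges towards the triples. There are at most $9n$ edges.

Fix a small rational $\varepsilon>0$. For an element $v$, let $\phi_v$ be the tent function of mass $1$ and radius $\varepsilon$ centred at $v$. Take $\alpha=\varepsilon$, $u^{\max}=T^{-2}$, and
$$\rho^0=1+2\sum_{v\in X}\phi_v,\qquad\rho^f=1+\sum_{v\in Y\cup Z}\phi_v.$$
The *supply* $s_v$ is $2$ for $v\in X$ and $-1$ for $v\in Y\cup Z$. Below, $T$ is small depending only on $\varepsilon$, and the constants in $O(\varepsilon n)$ are absolute.

**Step 1. A perfect matching gives a cheap control.** For each matched triple, form the tree consisting of its three edges and the first halves of the other edges at its three elements. These trees are disjoint and fall into finitely many types.

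On each tree, $\rho^0$ and $\rho^f$ have equal mass, and the flux between them uses a length of at most $3+6\varepsilon$. Apply Lemma 2.3(2) and Proposition 4.1(2) to each type. Near the cut ends, the construction gives $\hat\rho=1$ and $u=0$. We extend it by these values to the rest of $\mathcal G$. Choosing $L$ large and then $T$ small, independently of the instance, we obtain
$$\min\mathcal J_T\le n\varepsilon(6+13\varepsilon).\tag{6.2}$$

**Step 2. A cheap control uses few edges.** Suppose that $\mathcal J_T(u)\le n\varepsilon(6+14\varepsilon)$. Then
$$\|\rho(T)-\rho^f\|_{L^2}^2=O(\varepsilon n),\qquad\frac14\iint u^2\le(3+7\varepsilon)n\Lambda.$$
Call an edge *good* if the $L^1$ norm of $\rho(T)-\rho^f$ on it is at most $0.01$. All but $O(\varepsilon n)$ edges are good.

Let $f_i=Q(1,T)$ on edge $i$. Call a good edge *active* if $|f_i|\ge0.02$. On an active edge, $|Q(\cdot,T)|\ge0.01$ throughout $(\varepsilon,1)$.

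Apply (3.1) on these intervals over $[0,T]$, with $k=1/T$ and one fixed $g$ that vanishes at $0$ and equals a positive constant outside $(-0.01,0.01)$. Sum over the active edges. The total mass and $\|1+\rho^0\|_{L^2}^2$ are at most $C_\varepsilon n$. Using (3.2), the number $n_a$ of active edges satisfies
$$(1-\varepsilon)n_a\Lambda\le(3+7\varepsilon)n\Lambda+C_\varepsilon n.$$
For small $T$ this gives $n_a\le3n+O(\varepsilon n)$.

**Step 3. The active edges contain a large matching.** Let $v$ be an element all of whose edges are good. The vertex condition at $v$ gives
$$\Big|\sum_{i\text{ at }v}f_i-s_v\Big|\le0.03,$$
so $v$ has an active edge.

Call $v$ *simple* if all its edges are good and exactly one is active. There are $3n$ elements, and distinct elements share no edge. By Step 2, all but $O(\varepsilon n)$ elements are simple. On the active edge of a simple element, $|f_i-s_v|\le0.07$.

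Consider a triple whose three elements are simple. Its vertex condition reads $\sum f_i=0$. The supplies of the elements joined to it by active edges therefore sum to an integer of modulus at most $0.21$, hence to zero. The supplies are $2,-1,-1$, so either none or all of its edges are active. The triples of the second kind are pairwise disjoint.

Only $O(\varepsilon n)$ triples contain an element that is not simple. So all but $O(\varepsilon n)$ elements of $X$ lie in a triple of the second kind. This gives a matching of size $n-O(\varepsilon n)$.

Fix $\varepsilon$ so small that this size exceeds $(1-\gamma_0)n$, and then fix $T$. Instances with a perfect matching satisfy (6.2). Instances in which every matching has size at most $(1-\gamma_0)n$ have $\min\mathcal J_T>n\varepsilon(6+14\varepsilon)$. The theorem follows for any $\gamma>0$ with $(1+\gamma)^2<(6+14\varepsilon)/(6+13\varepsilon)$. ∎

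## 7. Conclusion

On a connected network without absorption, the short-time cost of steering between regular densities has two terms. The first selects the part of the network to be used, through a Steiner problem. The second selects the flux and the timing of the pulses that carry it. With logarithmically scaled weights and wide control bounds, the first term also governs the tracking problem, including absorbing leaves. This produces many global minimizers on star graphs and, unless P = NP, rules out a polynomial-time approximation scheme for the optimal value on general networks.

We have not treated the constant term in the presence of absorbing vertices or vanishing densities, nor control bounds tight enough to limit the speed of the pulses.

## References

1. S. Adams, N. Dirr, M. A. Peletier, J. Zimmer. From a large-deviations principle to the Wasserstein gradient flow: a new micro-macro passage. *Comm. Math. Phys.* 307 (2011), 791–815.
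2. M. Annunziato, A. Borzì. A Fokker–Planck control framework for multidimensional stochastic processes. *J. Comput. Appl. Math.* 237 (2013), 487–507.
3. M. S. Aronna, F. Tröltzsch. First and second order optimality conditions for the control of Fokker–Planck equations. *ESAIM Control Optim. Calc. Var.* 27 (2021), Paper 15.
4. L. Bertini, D. Gabrielli, J. L. Lebowitz. Large deviations for a stochastic model of heat flow. *J. Stat. Phys.* 121 (2005), 843–885.
5. E. Bettelheim, N. R. Smith, B. Meerson. Full statistics of nonstationary heat transfer in the Kipnis–Marchioro–Presutti model. arXiv:2204.06278.
6. P. Cannarsa, A. Duca, C. Urbani. Exact controllability to eigensolutions of the bilinear heat equation on compact networks. arXiv:2111.02250.
7. A. Chambolle, L. A. D. Ferrari, B. Merlet. A phase-field approximation of the Steiner problem in dimension two. *Adv. Calc. Var.* 12 (2019), 157–179.
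8. C. Christof, D. Hafemeyer. On the nonuniqueness and instability of solutions of tracking-type optimal control problems. *Math. Control Relat. Fields* 12 (2022), 421–431.
9. K. Elamvazhuthi, H. Kuiper, S. Berman. Controllability to equilibria of the 1-D Fokker–Planck equation with zero-flux boundary condition. arXiv:1703.07306.
10. A. Fleig, R. Guglielmi. Optimal control of the Fokker–Planck equation with space-dependent controls. *J. Optim. Theory Appl.* 174 (2017), 408–427.
11. D. Heydecker. Pathological large deviations of the KMP process in dimension $d\ge2$. arXiv:2605.26652.
12. J. Krautz, J.-F. Pietschmann. The Schrödinger problem on metric graphs. arXiv:2607.00655.
13. R. Kumari, C. Kenne, L. Djomegne, M. Mehra. Fokker–Planck dynamics on star graphs with variable drift: well-posedness, adjoint analysis, and numerical approximation. arXiv:2601.20456.
14. C. Léonard. From the Schrödinger problem to the Monge–Kantorovich problem. *J. Funct. Anal.* 262 (2012), 1879–1920.
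15. B. Meerson, P. V. Sasorov. Extreme current fluctuations in a nonstationary stochastic heat flow. arXiv:1309.5241.
16. T. Mikami. Monge's problem with a quadratic cost by the zero-noise limit of $h$-path processes. *Probab. Theory Related Fields* 129 (2004), 245–260.
17. L. Modica, S. Mortola. Un esempio di $\Gamma^-$-convergenza. *Boll. Un. Mat. Ital. B* (5) 14 (1977), 285–299.
18. E. Petrank. The hardness of approximation: gap location. *Comput. Complexity* 4 (1994), 133–157.
19. D. Pighin. Nonuniqueness of minimizers for semilinear optimal control problems. *J. Eur. Math. Soc.* 25 (2023), 2127–2162.
20. L. Zarfaty, B. Meerson. Statistics of large currents in the Kipnis–Marchioro–Presutti model in a ring geometry. arXiv:1512.02419.
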